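# A RANDOMIZED POLYNOMIAL-TIME APPROXIMATION SCHEME FOR THE LOWEST-QUANTILE BOX OF A QUASICONVEX FUNCTION WITHOUT PLATEAUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of a black-box model often want a range for each input rather than a single point. This paper seeks, among all axis-parallel boxes of volume $v$ in the $n$-dimensional unit cube, the one on which a function has the lowest $\delta$-quantile. We consider noise-free quasiconvex functions with no plateau above the minimum, a class that includes all convex functions. We give a comparison-based algorithm that, with high probability, returns a box of volume $v$ whose $(1-\varepsilon)\delta$-quantile is at most the $\delta$-quantile of every such box. Its running time is polynomial in $n$, $\ln(1/v)$, $\ln(1/\delta)$ and $1/\varepsilon$. We also prove that the same guarantee among the cells of a fixed grid can require exponentially many evaluations, even for convex functions.

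## 1 INTRODUCTION

Many applications of simulation optimization call for a region of good designs. An interval for each input can serve as a manufacturing tolerance or as the range of a sensitivity study. Linz, Huang, and Zabinsky (2016) gave this goal a natural form: rank regions by a quantile of the objective, and seek the region of prescribed size whose quantile is lowest. Their algorithm belongs to the nested partition framework (Shi and Ólafsson 2000) and converges in probability to the best cell of a fixed partition. The number of cells is exponential in the dimension, and their analysis is asymptotic. This leaves open whether a lowest-quantile region can be found with polynomial effort.

Engineers know the problem as design centering and tolerancing (Bandler 1974), or as the computation of solution spaces (Zimmermann and von Hoessle 2013). The fraction of good points in a box is called its yield. Two special cases are tractable when the good points form a convex set. If the side lengths are fixed, the yield is log-concave in the position (Prékopa 1973), and random-walk methods apply (Kannan, Mount, and Tayur 1995). If every point must be good and the set is an explicit polytope, the largest box solves a convex program (see Behroozi 2019). When the side lengths must be chosen and the yield is below one, stochastic heuristics are used, and they slow down as the dimension grows (Graff, Harbrecht, and Zimmermann 2016). We know of no earlier polynomial-time guarantee for this case, even for polytopes.

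In this paper we give one. For a quasiconvex function with no plateau above its minimum, our algorithm optimizes the position and all side lengths of an axis-parallel box globally, up to a factor $1-\varepsilon$ in the quantile threshold $\delta$ (Theorem 1). Both the volume and $\delta$ may be exponentially small. No smoothness, symmetry or Lipschitz constant is needed. The same method approximates the best yield in a convex body given by a membership oracle and an interior ball. The freedom to leave the grid matters, since selecting a nearly best cell of a fixed partition can take exponentially many evaluations of a convex function (Theorem 3).

The algorithm runs pure adaptive search (Zabinsky and Smith 1992) on a space whose elements are a box together with $k$ points in it. Using copies to raise an objective to the $k$th power is a known device (Doucet, Godsill, and Robert 2002). The difficulty is that the level sets in this space are not convex. We show that they can still be sampled, because their marginal in the logarithms of the side lengths is log-concave (Theorem 2).

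That step depends on recent progress in convex geometry. For centrally symmetric sets and centered boxes, log-concavity of the yield in these variables is equivalent to the logarithmic Brunn–Minkowski conjecture (Saroglou 2015), which was proved by OpenAI (2026). Liu, Sun, and Xiong (2026) carried that method over to centered bodies. For Gaussian measure, the corresponding theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004) has nonsymmetric versions that allow translations (Paouris and Pathak 2026, Ammari 2026). Our Lemma 1 is the analytic core of the OpenAI proof, written without symmetry, and we claim no originality for it. In our application, exchangeability of the $k$ points takes the place of central symmetry.

## 2 BASIC MODEL AND ALGORITHM

Let $S=[0,1]^n$, and let $f:S\to\mathbb R$ be evaluated without noise. Write $\mathbf v$ for volume and $L(y)=\{x\in S: f(x)\le y\}$.

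**Assumption 1** Every $L(y)$ is convex, and $\mathbf v(\{f=y\})=0$ for every $y>\inf f$.

Convex functions and their strictly increasing transformations satisfy the assumption. As in Linz, Huang, and Zabinsky (2016), the $\delta$-quantile of a region $\sigma\subset S$ is

$$y(\delta,\sigma)=\min\{y:\ \mathbf v(L(y)\cap\sigma)\ge\delta\,\mathbf v(\sigma)\},\qquad 0<\delta<1 .$$

The box with center $c\in\mathbb R^n$ and *shape* $t\in\mathbb R^n$ is

$$\sigma(c,t)=\prod_{i=1}^n\,[\,c_i-e^{t_i}/2,\ c_i+e^{t_i}/2\,].$$

Let $\mathcal T\subset[-\ell,0]^n$ be a nonempty compact convex set, with Euclidean projection $\Pi$. A box is *admissible* if it lies in $S$ and its shape lies in $\mathcal T$. Our target is

$$y^*(\delta)=\inf\{y(\delta,\sigma):\ \sigma\text{ admissible}\}.$$

The boxes of volume $v$ correspond to the simplex $\mathcal T=\{t\le0:\sum_i t_i=\ln v\}$, with $\ell=\ln(1/v)$. In that case $\Pi$ is computed by sorting. Minimum side lengths are also convex constraints on $t$, as are tolerance budgets $\sum_i b_ie^{-q_it_i}\le1$ with $b_i\ge0$. We count real arithmetic, elementary functions, uniform random numbers and calls to $\Pi$ as unit operations.

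Given $\delta,\varepsilon,\alpha\in(0,1)$, put $\beta=\ln(8/\alpha)$ and $D=n(\ell+2\ln(20kn))$, where $k$ is the least positive integer for which

$$\varepsilon k\ge16(D+\beta),\qquad \varepsilon^2k\ge256\,\beta\ln(e/\delta).\tag{1}$$

In particular $k>n$. The remaining parameters are

$$J=\Big\lceil k\ln\frac1\delta+\frac{\varepsilon k}{4}\Big\rceil,\qquad \rho=\frac1{50kn},\qquad r=\frac{\alpha e^{-3D-2J}}{16J(n+1)^3},\qquad \gamma=\frac{\alpha}{8(J+1)},$$

$$\Phi=\frac{\rho}{4000\sqrt n\,D},\qquad N=\Big\lceil 2\Phi^{-2}\Big(25knD+\ln\frac1\gamma\Big)\Big\rceil .$$

The numbers $k$, $J$, $N$ and $\ln(1/r)$ are polynomially bounded in $n$, $\ell$, $\ln(1/\delta)$, $1/\varepsilon$ and $\ln(1/\alpha)$.

For a convex set $K\subset S$ and a shape $t$, define the convex set

$$\Omega_K(t)=\{(c,x^1,\dots,x^k):\ x^j\in K\cap\sigma(c,t)\text{ for all }j\}\subset\mathbb R^{n(k+1)} .$$

Set $t^0=\Pi(0)$, and weight the shapes by

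$$\omega(t)=\exp\Big(-k\sum_i t_i-(k+2)\Delta(t)\Big),\qquad \Delta(t)=\sqrt n\,|t-\Pi t| .$$

To *draw* from $\Omega_K(t)$ means to generate a point of this set whose law is within total variation distance $\gamma/(N+1)$ of uniform. Section 4 explains how this is done.

**Quantile-based Box Search**

**STEP 0 Initialize:** Set $m=0$, $y_0=\infty$ and $K=S$. Let $a$ be the center of $S$.

**STEP 1 Choose a Shape:** Take $t$ uniformly in $t^0+[-\rho,\rho]^n$, and repeat the following $N$ times. With probability $1/2$ do nothing. Otherwise draw $(c,x^1,\dots,x^k)$ from $\Omega_K(t)$ and take $t'$ uniformly in $t+[-\rho,\rho]^n$. If $\sigma(c,t')$ contains all $k$ points, replace $t$ by $t'$ with probability $\min\{1,\omega(t')/\omega(t)\}$.

**STEP 2 Stopping Condition:** If $m=J$, go to Step 5.

**STEP 3 Sample:** Draw a new $(c,x^1,\dots,x^k)$ from $\Omega_K(t)$.

**STEP 4 Rank:** Increment $m$, and set $y_m=\max_j f(x^j)$ and $K=L(y_m)$. Let $a$ be the mean of $x^1,\dots,x^{n+1}$. If the simplex on these points contains the ball $B(a,r)$, go to Step 1. Otherwise report failure.

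**STEP 5 Output:** Draw $(c,x^1,\dots,x^k)$ from $\Omega_K(\Pi t)$. Shift each side of $\sigma(c,\Pi t)$ by the least amount that places it in $[0,1]$. Return the resulting box $\hat\sigma$.

The algorithm uses $f$ only to compare its values at pairs of points. Our main result is the following.

**Theorem 1** Under Assumption 1, with probability at least $1-\alpha$ the algorithm returns an admissible box $\hat\sigma$ such that

$$y\big((1-\varepsilon)\delta,\hat\sigma\big)\ \le\ y_J\ \le\ y^*(\delta).$$

The number of function evaluations and other operations is bounded by a polynomial in $n$, $\ell$, $\ln(1/\delta)$, $1/\varepsilon$ and $\ln(1/\alpha)$ that does not depend on $f$.

Sections 3 and 4 give the proof.

## 3 CONVEXITY ANALYSIS

With the center held fixed, the choice of shape can have false local optima. Take $K=[-1,4]\times[-1,3]$ and the boxes $[-w,w]\times[-4/w,4/w]$. The overlap is $5+w+4/w$ for $4/3\le w\le4$, and it falls as $w$ leaves that interval. It therefore has two local maxima, of values $28/3$ and $10$. This section shows that such behavior disappears when the center is integrated out or optimized.

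Repeated coordinate indices are summed, and $u''$ denotes the Hessian of $u$. We use the following existence theorem for moment maps. On a ball it is due to Berman and Berndtsson (2013) and Klartag (2014, Proposition 3.1 and Remark 3.5). For the whole space see Liu, Sun, and Xiong (2026, Section 3.1), and also Fathi (2019, Corollary 2.4).

**Fact 1** Let $\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$, $d\ge2$, with mean $\bar x$. Suppose $V$ is smooth and $V''\succeq\kappa I$ for some $\kappa>0$. Then there is a smooth $\varphi$ with $0\prec\varphi''\preceq(4/\kappa)I$ such that $z\mapsto x=\bar x+\nabla\varphi(z)$ is a diffeomorphism of $\mathbb R^d$ carrying $e^{-\varphi}dz$ to $\mu$.

Assume in addition that $V''$ is bounded. Write $E$ for expectation under $\mu$, $\partial_i=\partial/\partial x_i$, and $\partial_i^*=-\partial_i+\partial_iV$ for its adjoint in $L^2(\mu)$. Put $\tau(x)=\varphi''(z)$, so that $\partial/\partial z_i=\tau_{ij}\partial_j$. The array $T_{ijl}=\tau_{lm}\partial_m\tau_{ij}$ is the third derivative of $\varphi$ and is fully symmetric. Differentiating $\ln\det\tau=V-\varphi$ in $z_i$ gives the Stein identity of Fathi (2019),

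$$\partial_j^*\tau_{ij}=(x-\bar x)_i.\tag{2}$$

For $u\in C_c^\infty(\mathbb R^d)$ and $b\in\mathbb R^d$, define

$$W=\tau u''\tau,\qquad X_i=b_i+\partial_j^*W_{ij},\qquad g=\partial_i^*X_i.\tag{3}$$

**Lemma 1** (after OpenAI 2026) The functions $g$ in (3) are dense among the mean-zero functions in $L^2(\mu)$, and

$$Eg^2\ \ge\ E\big[X^{\mathsf T}V''X+\operatorname{tr}(V''W\tau^{-1}W)\big].\tag{4}$$

*Proof.* Let $Au=\partial_i^*(\tau_{ij}\partial_ju)=(x-\bar x)\cdot\nabla u-\operatorname{tr}(\tau u'')$. By (2) and the product rule, both $\partial_j^*W_{ij}$ and $\frac{\partial}{\partial z_i}(A-1)u$ equal

$$\tau_{ij}u_{jl}(x-\bar x)_l-T_{ijl}u_{jl}-\tau_{ij}\tau_{lm}u_{jlm}.$$

Hence $g=A(A-1)u+b\cdot\nabla V$. Also, if $H_{il}=\partial_lX_i$, then $H\tau$ is a Hessian in the variable $z$ and is symmetric.

We first prove (4). The relation $\partial_l\partial_j^*=\partial_j^*\partial_l+V''_{lj}$ gives

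$$Eg^2=E\operatorname{tr}(H^2)+E\,X^{\mathsf T}V''X .$$

For smooth matrix fields $P,Q$ with $P$ compactly supported, it also gives

$$E[P_{li}\,\partial_l\partial_j^*Q_{ij}]=E[\partial_jP_{li}\,\partial_lQ_{ij}]+E\operatorname{tr}(PQV'').\tag{5}$$

Let $R=\tau u''$. Since $(H-R)\tau$ is symmetric and $\tau\succ0$, we have $\operatorname{tr}((H-R)^2)\ge0$. Apply (5) with $(P,Q)=(R,W)$ and with $(P,Q)=(R^2,\tau)$. By (2) and (3), the left sides are $E\operatorname{tr}(RH)$ and $E\operatorname{tr}(R^2)$. In both cases $PQ=W\tau^{-1}W$. Therefore

$$E\operatorname{tr}(H^2)\ge 2E\operatorname{tr}(RH)-E\operatorname{tr}(R^2)=E\operatorname{tr}(V''W\tau^{-1}W)+E\Theta,$$

where $\Theta=2\,\partial_jR_{li}\,\partial_lW_{ij}-\partial_j(R^2)_{li}\,\partial_l\tau_{ij}$.

A linear change $x\mapsto Bx$, with $\tau\mapsto B\tau B^{\mathsf T}$, preserves $\Theta$ and the symmetry of $T$. At a given point we may thus assume $\tau=I$ and $u''=\operatorname{diag}(\lambda_i)$. There, with no summation,

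$$\partial_jR_{li}=u_{ijl}+\lambda_iT_{ijl},\qquad \partial_lW_{ij}=u_{ijl}+(\lambda_i+\lambda_j)T_{ijl},\qquad \partial_j(R^2)_{li}=(\lambda_i+\lambda_l)\,\partial_jR_{li}.$$

Symmetrizing first in $j,l$ and then in $i,j$ gives

$$\Theta=\sum_{i,j,l}(u_{ijl}+\lambda_iT_{ijl})\big(2u_{ijl}+(\lambda_i+2\lambda_j-\lambda_l)T_{ijl}\big)=\frac12\sum_{i,j,l}\big(2u_{ijl}+(\lambda_i+\lambda_j)T_{ijl}\big)^2\ge0.$$

This proves (4).

For density, let $q$ have mean zero, satisfy $\|q\|\le1$ in $L^2(\mu)$, and be orthogonal to every $g$. Then $A(A-1)q=0$ in the sense of distributions, so $q$ is smooth by elliptic regularity. Put $w=(A-1)q$, so that $Aw=0$. Write $\Gamma(u_1,u_2)=\nabla u_1\cdot\tau\nabla u_2$ and $\Gamma(u)=\Gamma(u,u)$.

Since $\tau$ is bounded, dilating a fixed bump function gives cutoffs $0\le\chi\le1$, equal to one on arbitrarily large balls, with

$$\Gamma(\chi)^{1/2}\le\eta,\qquad |\tau^{1/2}\chi''\tau^{1/2}|_{HS}\le\eta,$$

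where $\eta\le1$ tends to zero. Set

$$s_1=\|\chi^2w\|,\qquad s_2=\|\chi\,\Gamma(q)^{1/2}\|,\qquad s_3=\|\chi^3\Gamma(w)^{1/2}\| .$$

Testing $Aw=0$ against $\chi^6w$ gives $s_3\le6s_1$. Integration by parts also gives

$$s_1^2=E\chi^4(wAq-qAw-wq)=4E\chi^3\big(w\Gamma(\chi,q)-q\Gamma(\chi,w)\big)-E\chi^4wq\le4s_1s_2+4s_3+s_1,$$

$$s_2^2=E\chi^2q(w+q)-2E\chi q\,\Gamma(\chi,q)\le s_1+1+2s_2 .$$

So $s_1\le4s_2+25$ and $s_2^2\le6s_2+26$, whence $s_2\le9$.

Orthogonality to $g$ with $b=0$ says that $E\operatorname{tr}(q''\tau u''\tau)=0$. Take $u=\chi^4q$, expand $u''$, and apply the Cauchy–Schwarz inequality to obtain

$$\big\|\chi^2\,|\tau^{1/2}q''\tau^{1/2}|_{HS}\big\|\le8\eta s_2+4\eta+12\eta^2\le88\eta .$$

Letting $\eta\to0$ shows that $q$ is affine. Orthogonality to $\partial_iV$ gives $\partial_iq=0$, and hence $q=0$. □

The next lemma allows several convex terms to be dilated at different rates, provided each has mean-zero gradient.

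**Lemma 2** Let $\psi_0(x,s)$ on $\mathbb R^d\times\mathbb R$ and $\psi_1,\dots,\psi_n$ on $\mathbb R^d$, $d\ge2$, be smooth convex functions with bounded Hessians. For real $a_1,\dots,a_n$ put

$$V_s(x)=\psi_0(x,s)+\sum_{i=1}^n\psi_i(e^{-a_is}x).$$

Suppose that $V_s''\succeq\kappa I$ for some $\kappa>0$ and all $s$ near $0$. Suppose also that $E\nabla\psi_i=0$ for $1\le i\le n$ under $\mu\propto e^{-V_0}$. Then the second derivative of $\ln\int e^{-V_s}dx$ at $s=0$ is nonpositive.

*Proof.* Let dots denote derivatives in $s$ at $0$. Gaussian tails justify differentiating under the integral, and the second derivative is $\operatorname{Var}\dot V-E\ddot V$. We show that every $g$ in (3) satisfies

$$E\ddot V+2E\dot Vg+Eg^2\ge0.\tag{6}$$

Letting $g\to E\dot V-\dot V$ in $L^2(\mu)$ then proves the lemma.

By (4) and $E\dot Vg=E\,\nabla\dot V\cdot X$, the left side of (6) is at least a sum of $n+1$ terms, one for each $\psi_i$. The term for $\psi_0$ is

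$$E\big[\ddot\psi_0+2\nabla\dot\psi_0\cdot X+X^{\mathsf T}\psi_0''X+\operatorname{tr}(\psi_0''W\tau^{-1}W)\big],$$

which is nonnegative by joint convexity. The term for $\psi=\psi_i$, with $a=a_i$, is

$$E\big[(X-ax)^{\mathsf T}\psi''(X-ax)\big]+E\big[a^2\,x\cdot\nabla\psi-2a\,X\cdot\nabla\psi+\operatorname{tr}(\psi''W\tau^{-1}W)\big].$$

Because $E\nabla\psi=0$, the constant vectors $\bar x$ and $b$ contribute nothing to the second expectation. Thus (2) and (3) give $E\,x\cdot\nabla\psi=E\operatorname{tr}(\psi''\tau)$ and $E\,X\cdot\nabla\psi=E\operatorname{tr}(\psi''W)$. The second expectation therefore equals

$$E\operatorname{tr}\big(\psi''(W-a\tau)\tau^{-1}(W-a\tau)\big).$$

Both expectations are nonnegative, which proves (6). □

**Theorem 2** Let $C\subset\mathbb R^n\times\mathbb R$ be compact and convex, with sections $C_y=\{x:(x,y)\in C\}$. For every integer $k\ge1$, the functions

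$$(t,y)\mapsto\int\mathbf v\big(C_y\cap\sigma(c,t)\big)^k\,dc\qquad\text{and}\qquad(t,y)\mapsto\max_c\mathbf v\big(C_y\cap\sigma(c,t)\big)$$

are log-concave.

*Proof.* For a compact convex set $B$ and an integer $m\ge1$, let

$$\phi_B=m\,\big(\operatorname{dist}(\cdot,B)^2*\zeta_m\big)+|\cdot|^2/m,$$

where $\zeta_m$ is a smooth even probability density supported in the ball of radius $1/m$. This function is smooth, and its Hessian lies between $(2/m)I$ and $(2m+2)I$. By Jensen's inequality $\phi_B\ge m\operatorname{dist}(\cdot,B)^2$, and on $B$ we have $\phi_B\le(1+|\cdot|^2)/m$. So $e^{-\phi_B}\to\mathbf 1_B$ as $m\to\infty$.

Fix $(t,y)$ and a direction $(a_1,\dots,a_n,a_0)$. On the space of points $\xi=(c,x^1,\dots,x^k)$ define

$$\psi_0(\xi,s)=\sum_{j=1}^k\phi_C(x^j,\,y+a_0s),\qquad \psi_i(\xi)=\sum_{j=1}^k\phi_{[-1/2,1/2]}\big(e^{-t_i}(x^j_i-c_i)\big).$$

The resulting $V_s$ is uniformly convex in $\xi$ for $s$ near $0$. Dilating the argument of $\psi_i$ by $e^{-a_is}$ replaces $t_i$ by $t_i+a_is$.

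We check that $E\nabla\psi_i=0$. Only $\psi_i$ depends on $c_i$, so for each fixed $i$,

$$0=E\,\frac{\partial V_0}{\partial c_i}=E\,\frac{\partial\psi_i}{\partial c_i}=-\sum_{j=1}^kE\,\frac{\partial\psi_i}{\partial x^j_i}.$$

The points $x^j$ are exchangeable. The $k$ terms on the right are therefore equal, and each is zero. All other partial derivatives of $\psi_i$ vanish identically.

Lemma 2 now applies at every $(t,y)$ and in every direction. Hence $\int e^{-V_0}d\xi$ is log-concave in $(t,y)$. By dominated convergence it tends to the first function in the theorem as $m\to\infty$. The overlap is continuous and compactly supported in $c$. Taking $k$th roots and letting $k\to\infty$ therefore gives the second function. □

In terms of quantiles, the trade-off between size, threshold and quality is convex.

**Corollary 1** Let $f$ be continuous and convex. The lowest $\delta$-quantile among boxes in $S$ of shape $t\le0$ is jointly convex in $(t,\ln\delta)$. The lowest $\delta$-quantile among boxes in $S$ of volume $v$ is jointly convex in $(\ln v,\ln\delta)$.

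*Proof.* Apply Theorem 2 to $C=\{(x,y):x\in S,\ f(x)\le y\le\max f\}$. The triples $(t,\ln\delta,y)$ with

$$\ln\max_c\mathbf v(C_y\cap\sigma(c,t))\ge\ln\delta+\sum_it_i$$

form a convex set. A box of shape $t\le0$ can be shifted into $S$ without losing any point of $S$. Minimizing $y$ over this set gives the first claim. Minimizing further subject to $\sum_it_i=\ln v$ gives the second. □

## 4 FINITE-TIME ANALYSIS

Let $K\subset S$ be convex with positive volume. Define the yield and its maxima by

$$p_K(c,t)=\frac{\mathbf v(K\cap\sigma(c,t))}{\mathbf v(\sigma(c,t))},\qquad M_K(t)=\max_cp_K(c,t),\qquad M_K^*=\max_{t\in\mathcal T}M_K(t).$$

Let $G_K(t)=\mathbf v(\Omega_K(t))=\int\mathbf v(K\cap\sigma(c,t))^kdc$. Then

$$\omega(t)G_K(t)=e^{-(k+2)\Delta(t)}\int p_K(c,t)^k\,dc .$$

Put $Z_K=\int\omega G_K\,dt$ and $\pi_K=\omega G_K/Z_K$. Let $\Lambda_K$ be the law of $(t,c,x^1,\dots,x^k)$ when $t\sim\pi_K$ and the remaining coordinates are uniform on $\Omega_K(t)$. We first show that $Z_K^{1/k}$ measures the best yield, and that a typical box nearly attains it.

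**Lemma 3**

(a) Raising one coordinate of $t$ by $s>0$ raises $\ln G_K$ by an amount in $[0,ks]$. The function $\ln\pi_K$ is concave and is $4kn$-Lipschitz in the maximum norm.

(b) We have $e^{-D}\le Z_K/(M_K^*)^k\le e^{D}$. Under $\pi_K$, $E|t-t^0|\le5D$.

(c) Let $t\sim\pi_K$, and let $(c,x^1,\dots,x^k)$ be uniform on $\Omega_K(\Pi t)$. Then $p_K(c,\Pi t)\ge e^{-\varepsilon/2}M_K^*$ with probability at least $1-\alpha/4$.

*Proof.* (a) Theorem 2 with $C=\overline K\times[0,1]$ shows that $\ln G_K$ is concave. It is clearly nondecreasing. Since $K$ contains a cube, $\ln G_K\ge kt_i-O(1)$ as $t_i\to-\infty$ with the other coordinates fixed. Concavity then forbids a slope above $k$.

The same argument bounds the slopes of $\ln\max_c\mathbf v(K\cap\sigma(c,t))$ between $0$ and $1$. Hence $\ln M_K$ is $1$-Lipschitz in the $\ell_1$ norm. Finally, $\Delta$ is convex and $n$-Lipschitz in the maximum norm. So $\ln\pi_K$ is concave, with Lipschitz constant at most $kn+(k+2)n\le4kn$.

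(b) Fix $t\in\mathcal T$, an optimal center $c^*$, a point $x\in K$, and $\lambda=1/(nk+1)$. For $c'\in\sigma(x,t)$ and $c=(1-\lambda)c^*+\lambda c'$, convexity gives

$$K\cap\sigma(c,t)\supset(1-\lambda)\big(K\cap\sigma(c^*,t)\big)+\lambda x .$$

These centers $c$ fill a volume of at least $\lambda^ne^{-n\ell}$, and $(1-\lambda)^{nk}\ge1/e$. Thus

$$\int p_K(c,t)^kdc\ \ge\ e^{-1-n\ell}(nk+1)^{-n}M_K(t)^k\qquad(t\in\mathcal T).\tag{7}$$

Integrate $\omega G_K$ over the cube of side $2\rho$ centered at a best shape in $\mathcal T$. By (a) and (7),

$$Z_K\ge e^{-2-n\ell}\big(25kn(nk+1)\big)^{-n}(M_K^*)^k\ge e^{-D}(M_K^*)^k .$$

For the upper bound, note that $\Delta(t)\ge|t-\Pi t|_1\ge\sum_i\operatorname{dist}(t_i,[-\ell,0])$. The support of $p_K(\cdot,t)$ has volume at most $\prod_i(1+e^{t_i})\le2^ne^{\Delta(t)}$. Also $M_K(t)\le e^{\Delta(t)}M_K(\Pi t)$. Therefore

$$\omega(t)G_K(t)\le2^ne^{-\Delta(t)}M_K(\Pi t)^k,\qquad \int2^ne^{-\Delta(t)/2}dt\le(2\ell+8)^n\le e^D.\tag{8}$$

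This gives the upper bound on $Z_K$. It also gives $Ee^{\Delta/2}\le e^{2D}$, so $E\Delta\le4D$ by Jensen's inequality. Since $\mathcal T$ has diameter at most $\sqrt n\,\ell\le D$, part (b) follows.

(c) By (8) and (b), the event $M_K(\Pi t)<e^{-\varepsilon/4}M_K^*$ has probability at most $e^{2D-\varepsilon k/4}$. Given $t$, the center has density proportional to $p_K(c,\Pi t)^k$, supported on a set of volume at most $2^n$. By (7), the event $p_K(c,\Pi t)<e^{-\varepsilon/4}M_K(\Pi t)$ has probability at most $e^{D-\varepsilon k/4}$. By (1), each of these bounds is at most $\alpha/8$. □

To implement the sampling we use three standard results.

**Fact 2** (Grötschel, Lovász, and Schrijver 1988, Lovász and Vempala 2006) Suppose we are given a membership oracle for a convex set $\Omega\subset\mathbb R^d$, and balls $B(\xi,r_1)\subset\Omega\subset B(\xi,r_2)$. Ellipsoidal rounding followed by hit-and-run returns a point of $\Omega$ whose law is within total variation distance $\eta$ of uniform. The cost is polynomial in $d$, $\ln(r_2/r_1)$ and $\ln(1/\eta)$.

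**Fact 3** (Kannan, Lovász, and Simonovits 1995, Lovász and Vempala 2007) Let $\pi$ be a log-concave probability density on $\mathbb R^n$. For every measurable partition $A_1,A_2,A_3$ of $\mathbb R^n$,

$$\pi(A_3)\ge\frac{\ln2}{E_\pi|t-E_\pi t|}\operatorname{dist}(A_1,A_2)\,\pi(A_1)\,\pi(A_2).$$

**Fact 4** (Lovász and Simonovits 1993) Consider a reversible Markov chain with stationary law $\pi$, holding probability at least $1/2$, and conductance at least $\Phi$. If its initial law is at most $w\pi$, then after $N$ steps its total variation distance from $\pi$ is at most $\sqrt w\,(1-\Phi^2/2)^N$.

**Lemma 4** With exactly uniform draws, the shape produced by Step 1 is within total variation distance $\gamma$ of $\pi_K$.

*Proof.* We have $\Omega_K(t)\cap\Omega_K(t')=\Omega_K(t\wedge t')$, where $\wedge$ is the coordinatewise minimum. A proposal $t'$ is therefore accepted with probability

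$$\frac{G_K(t\wedge t')\,\min\{\omega(t),\omega(t')\}}{G_K(t)\,\omega(t)} .$$

The numerator is symmetric in $t$ and $t'$, so the chain is reversible for $\pi_K$. By Lemma 3(a) and the definition of $\omega$, the acceptance probability is at least $e^{-(3k+2)n\rho}\ge0.9$.

Let $P_t$ be the transition law without the holding step, and put $\theta=\rho/(2\sqrt n)$. If $|t-s|\le\theta$, the two proposal laws differ by at most $|t-s|_1/(2\rho)\le1/4$ in total variation. So $P_t$ and $P_s$ differ by at most $0.45$.

Take a set $A$ with $\pi_K(A)\le1/2$, and define

$$A_1=\{t\in A:P_t(A^c)<1/4\},\qquad A_2=\{t\notin A:P_t(A)<1/4\}.$$

Let $A_3$ be the remainder. Then $\operatorname{dist}(A_1,A_2)\ge\theta$. By reversibility, the stationary flow out of $A$, with the holding step included, is at least $\pi_K(A_3)/16$.

If $A_1$ has less than half the mass of $A$, or $A_2$ less than half the mass of $A^c$, then $\pi_K(A_3)\ge\pi_K(A)/2$. Otherwise we apply Fact 3. Lemma 3(b) gives $E|t-Et|\le10D$, so

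$$\pi_K(A_3)\ge\frac{\theta\ln2}{80D}\,\pi_K(A).$$

In both cases the flow is at least $\Phi\,\pi_K(A)$.

By Lemma 3(b), the cube of side $20D$ centered at $t^0$ carries at least half of $\pi_K$. By Lemma 3(a), the density on the starting cube is then at least $\frac12(20D)^{-n}e^{-44knD}$. The initial density is $(25kn)^n$, so Fact 4 applies with $w=e^{50knD}$. The choice of $N$ completes the proof. □

*Proof of Theorem 1.* First consider an ideal run. In it, Steps 1 and 3 sample exactly from $\Lambda_K$, Step 5 starts from $t\sim\pi_K$ and draws exactly, and the test in Step 4 is ignored.

*The levels.* Let $F(y)=Z_{L(y)}/Z_S$, taken to be zero when $L(y)$ has no volume. This is the distribution function of $\max_jf(x^j)$ under $\Lambda_S$. Moreover, $\Lambda_{L(y)}$ is $\Lambda_S$ conditioned on $\max_jf(x^j)\le y$. The ideal run is thus a pure adaptive search.

By Assumption 1, $F$ is continuous except possibly at $\inf f$, and that level is absorbing. We may therefore realize the levels as $y_m=F^{-1}(e^{-\Xi_m})$. Here $F^{-1}(u)=\min\{y:F(y)\ge u\}$, and the $\Xi_m$ are the partial sums of independent unit exponential variables.

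Chernoff's bound gives $P(|\Xi_J-J|>s)\le2e^{-s^2/(4J)}$ for $0\le s\le J$. Take $s=\varepsilon k/8$, and use (1) and $J\le k\ln(e/\delta)$. With probability at least $1-\alpha/4$, we have $\Xi_J\le2J$ and

$$k\ln\frac1\delta+2D\ \le\ \Xi_J\ \le\ k\ln\frac1\delta+\frac{\varepsilon k}2-2D.\tag{9}$$

Assume this event occurs.

*The output.* Let $\sigma$ be admissible and put $y=y(\delta,\sigma)$. Then $M^*_{L(y)}\ge\delta$, while $M_S^*=1$. Lemma 3(b) and (9) give

$$F(y)\ge e^{-2D}\delta^k\ge e^{-\Xi_J}.$$

Hence $y_J\le y$, and so $y_J\le y^*(\delta)$.

For $K=L(y_J)$, the same bounds give

$$(M_K^*)^k\ge e^{-2D}F(y_J)\ge e^{-2D-\Xi_J}\ge\big(\delta e^{-\varepsilon/2}\big)^k .$$

By Lemma 3(c), except with probability $\alpha/4$ the box drawn in Step 5 has yield at least $\delta e^{-\varepsilon}\ge(1-\varepsilon)\delta$. Shifting it into $S$ loses no point of $S$. Therefore $y((1-\varepsilon)\delta,\hat\sigma)\le y_J$.

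*The test in Step 4.* The test fails only if one of $x^1,\dots,x^{n+1}$ lies within $h=(n+1)r$ of the hyperplane through the others. A slab of half-width $h$ meets $S$ in volume at most $2\sqrt n\,h$. Integrate over that point first, and use $e^{-\sum t_i}\le e^{n\ell+\Delta(t)}$, the bound on the support of $p_S$, and (8). Under $\Lambda_S$, the probability for one given point is at most

$$\frac{2\sqrt n\,h}{Z_S}\iint e^{-(k+2)\Delta(t)}\,e^{-\sum t_i}\,p_S(c,t)^{k-1}\,dc\,dt\ \le\ 2\sqrt n\,h\,e^{3D}.$$

Whenever $F(y_m)\ge e^{-2J}$ we have $\Lambda_{L(y_m)}\le e^{2J}\Lambda_S$. So the probability that $\Xi_J\le2J$ and some test fails is at most

$$2J(n+1)\sqrt n\,h\,e^{3D+2J}\le\alpha/8 .$$

*The actual run.* There are at most $J+1$ passes through Step 1. Each pass, together with the following Step 3 or Step 5, makes at most $N+1$ draws. By Lemma 4 it can be coupled with the ideal pass except with probability $2\gamma$. The total coupling error is at most $\alpha/4$. All failure probabilities together sum to at most $7\alpha/8$.

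*The cost.* Until the algorithm stops, the current $K$ contains the known ball $B(a,r)$. So $\Omega_K(t)$ contains the ball about $(a,\dots,a)$ of radius $\min\{r,\min_ie^{t_i}/4\}$. It lies in the concentric ball of radius $\sqrt{n(k+1)}\,(1+\max_ie^{t_i})$. Every shape encountered satisfies $|t_i|\le\ell+(N+1)\rho$, and a membership test takes at most $k$ evaluations of $f$. By Fact 2, each of the at most $(J+1)(N+1)$ draws has polynomial cost. □

A single pass solves the centering and tolerancing problem for a fixed specification.

**Corollary 2** Let $K\subset S$ be a convex set given by a membership oracle and a ball $B(a,r_0)\subset K$. With probability at least $1-\alpha$, an admissible box of yield at least $(1-\varepsilon)M_K^*$ can be found in time polynomial in $n$, $\ell$, $\ln(1/r_0)$, $1/\varepsilon$ and $\ln(1/\alpha)$.

*Proof.* Choose the parameters with $\delta=1/2$, and run Steps 1 and 5 on $K$ using the given ball. Apply Lemmas 3(c) and 4 and the cost bound above. □

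## 5 A LOWER BOUND FOR FIXED PARTITIONS

Halve $S$ along every coordinate, and let $\Sigma_{max}$ be the resulting $2^n$ cells. Let $\sigma^*$ be a cell with the lowest $\delta$-quantile. This is the target of the quantile-based nested partition algorithm when these cells are unbranchable.

**Theorem 3** Fix $\delta,\varepsilon\in(0,1)$, and let $n$ be sufficiently large. Consider any randomized algorithm that makes at most $T$ evaluations and returns a cell $\hat\sigma\in\Sigma_{max}$. There is a convex Lipschitz function $f$ for which

$$P\big(y((1-\varepsilon)\delta,\hat\sigma)\le y(\delta,\sigma^*)\big)\le(T+1)e^{-n/8}.$$

*Proof.* Put $z=2x-(1,\dots,1)$, and index the cells $\sigma_\theta$ by the sign vectors $\theta\in\{\pm1\}^n$ of $z$. Define the convex Lipschitz functions

$$f_\theta(x)=\max\{w\cdot z:\ |w|\le1,\ w\cdot\theta\le\sqrt n/2\}.$$

Let $\vartheta$ be the angle between $z$ and $\theta$. Then $f_\theta=|z|$ if $\vartheta\ge\pi/3$, and $f_\theta=|z|\cos(\pi/3-\vartheta)$ otherwise.

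Take $x$ uniform in $\sigma_{\theta'}$. By Chebyshev's inequality, $|z|^2/n\to1/3$ and $(z\cdot\theta-\theta'\cdot\theta/2)/n\to0$ in probability, uniformly in $\theta$ and $\theta'$. If $\theta'=\theta$, then $\vartheta\to\pi/6$ and $f_\theta/\sqrt n\to1/2$. If $\theta'\cdot\theta\le n/2$, then $\cos\vartheta\le\sqrt3/4+o(1)<1/2$ and $f_\theta/\sqrt n\to1/\sqrt3$. For large $n$ it follows that

$$y(\delta,\sigma^*)\le0.51\sqrt n<0.57\sqrt n\le y((1-\varepsilon)\delta,\sigma_{\theta'})\qquad\text{whenever }\theta'\cdot\theta\le n/2.\tag{10}$$

Fix the random choices of the algorithm, and run it on the function $|z|$. This produces at most $T$ query vectors and an output $\theta'$. Now choose $\theta$ uniformly. By Hoeffding's inequality, any fixed vector $z$ satisfies $z\cdot\theta>|z|\sqrt n/2$ with probability at most $e^{-n/8}$. If neither $\theta'$ nor any query does so, the run on $f_\theta$ is identical, and (10) shows that it fails. Averaging over the random choices gives a $\theta$ with the stated bound. □

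The functions $f_\theta$ satisfy Assumption 1. On these same functions, Theorem 1 with $v=2^{-n}$ finds a box of the same volume that meets the guarantee in time polynomial in $n$.

## 6 DISCUSSION

For quasiconvex functions with no plateau above the minimum, this paper has shown that the lowest-quantile axis-parallel box of a given size can be approximated in polynomial time. The search ranges over all positions and side lengths. It is tractable because integrating out the center makes the problem log-concave in the logarithms of the sides. Restricting the answer to a fixed grid can make the cost exponential, and it cannot improve the optimal quantile.

The result has limits. The polynomial has high degree, we have not tried to reduce it, and we report no numerical experiments. The slack $\varepsilon$ is relative to $\delta$, so resolving yields near one costs a polynomial in $1/(1-\delta)$. Some structural assumption is unavoidable, since an arbitrary function can hide its good points in any one of about $1/v$ disjoint boxes.

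Several extensions remain open. A single Markov chain that moves the shape, the center and the points together might be much faster than the nested sampling used here. It would also be useful to treat noisy evaluations and boxes whose orientation is free.
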